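# A SHORT PROOF THAT THE VALUE GRAM IDENTIFIES THE DISTANCE BETWEEN ATTENTION HEADS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The main theorem of *Identifying the functional distance between attention heads* makes three claims: attention rows confine the distance between head outputs only to an interval, the Gram matrix of the values determines that distance, and the sample Gram matrix estimates its square at the minimax rate. We give a shorter, self-contained proof of the whole theorem. The hardest step is the minimax lower bound, originally proved in two cases with the inequalities of Fano and Pinsker. Here it follows from one variance computation and the inequality $\min\{1,y\}\ge y-y^2/4$, with no case distinction, and its constant improves from $1/256$ to $1/2$. Both upper bounds follow from one exponential moment. A separate short argument, which computes no rate, shows that the plug-in estimator is always within a factor of 4 of the minimax risk.

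## 1 INTRODUCTION

An attention head with row $p$ and projected values $V$ outputs $V^\top p$ (Elhage et al., 2021), so a comparison of rows omits one of the two factors. For example, take $p=(\frac12,\frac14,\frac14)$ and $q=(\frac14,\frac12,\frac14)$. The scalar values $(1,1,1)$ give equal outputs, whereas the values $(1,-1,1)$ give outputs at distance $\frac12$. Theorem 1 of Anonymous (2026), which we call the source, describes this freedom exactly and determines how accurately the distance can be learned from sampled values.

Two questions guide this paper. How little machinery does that theorem need? Can the optimality of the plug-in estimator be seen without matching two rates?

Three earlier arguments are nearest to ours. The source gives the only previous proof of the theorem that we know. Its lower bound turns an estimator into a classifier and bounds Kullback–Leibler divergences. It then applies Fano's inequality for four or more keys, and Pinsker's inequality with a two-point bound for three keys. Guntuboyina (2011) and Baraud (2018) give short proofs of general testing inequalities that can replace Fano's, but these still require the reduction to a classifier. Cai et al. (2010, Section 3.2.2) treat Gaussian covariance estimation by comparing one law with a mixture of alternatives, following Le Cam (1973). They pass from the risk to an affinity, then to total variation, then to a second moment. We keep the source's hard distributions and borrow the mixture idea, and we go from the risk to the second moment in one line.

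The paper contributes the following.

(i) *Identification.* The statements for one value matrix and for two heads are read off one lemma about a single vector (Lemma 1). These parts were already elementary, and the saving is small.

(ii) *Estimation.* The lower bound is proved without a classifier, an information inequality, a tuned parameter or a case distinction, and with a constant 128 times larger (Theorem 1(c)). This is the main simplification.

(iii) *Optimality.* A resampling argument compares the plug-in estimator directly with every other estimator (Proposition 1). The proof of Theorem 1 does not use it.

We do not revisit the source's results on interventions and row geometries.

## 2 Setup

Fix $D\ge2$ keys, numbered $0,\dots,D-1$, an output dimension $d_{\rm out}\ge1$ and a unit vector $u\in\mathbb R^{d_{\rm out}}$. Attention rows belong to $\mathcal S^D=\{p\in\mathbb R^D_{>0}:\sum_ip_i=1\}$. Separating key 0, the sink, write $p=(s,(1-s)\pi)$ and $q=(t,(1-t)\rho)$, and put

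$$\Delta s=s-t,\qquad \bar s=\tfrac{s+t}2,\qquad \nu=\big(1,-\tfrac{\pi+\rho}2\big),\qquad \Delta_c=(0,\pi-\rho).$$

The set $\mathcal V_B$ consists of the $D\times d_{\rm out}$ matrices whose rows $v_i$ satisfy $\|v_i\|_2\le B$. A positive-semidefinite matrix $G$ defines $\langle x,y\rangle_G=x^\top Gy$, the seminorm $\|\cdot\|_G$ and the distance $d_G(p,q)=\|p-q\|_G$.

For a law $P$ on $\mathcal V_R$, let $G_P=\mathbb E_P[VV^\top]$. An *estimator* $T$ maps $n\ge1$ independent draws $V^{(1)},\dots,V^{(n)}$ from $P$ to a real function of $(p,q)$. Its worst-case risk is

$$r(T)=\sup_P\,\mathbb E_P\|T-d^2_{G_P}\|_\infty,\qquad\text{where }\ \|f\|_\infty=\sup_{p,q\in\mathcal S^D}|f(p,q)|,$$

and errors are assumed measurable. The *plug-in estimator* is $d^2_{\hat G_n}$, with $\hat G_n=\frac1n\sum_kV^{(k)}V^{(k)\top}$. All logarithms are to base $e$.

## 3 Identification and estimation of the functional distance

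The following is Theorem 1 of the source, which states it for $D\ge3$ and with $R^2/256$ in (3).

**Theorem 1 (Identification and estimation).** *Let $B,R>0$.*

(a) Non-identifiability. *For $p\ne q$,*
$$\{\|V^\top(p-q)\|_2:V\in\mathcal V_B\}=[0,B\|p-q\|_1].$$
*Constant rows give the left endpoint, and $v_i=B\,\mathrm{sign}(p_i-q_i)u$ gives the right one. If $p-q$ and $\tilde p-\tilde q$ are linearly independent, each of the two pairs has the strictly larger output distance for some $V\in\mathcal V_B$. Hence no function of the attention rows orders them correctly for all $V\in\mathcal V_B$.*

(b) Identification. *If $G=VV^\top$, then $\|V^\top p-V^\top q\|_2=d_G(p,q)$. Moreover $p-q=\Delta s\,\nu+(1-\bar s)\Delta_c$, and*
$$d_G(p,q)^2=(\Delta s)^2\|\nu\|_G^2+2\Delta s(1-\bar s)\langle\nu,\Delta_c\rangle_G+(1-\bar s)^2\|\Delta_c\|_G^2,$$
*where $\|\nu\|_G^2=\|v_0-\bar v_c\|_2^2$ and $\bar v_c=\sum_{i\ge1}(\pi_i+\rho_i)v_i/2$. For two heads $h,g$ with blocks $G_{ab}=V_aV_b^\top$,*
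$$\|V_h^\top p-V_g^\top q\|_2^2=p^\top G_{hh}p+q^\top G_{gg}q-2p^\top G_{hg}q.$$
*As $V_h$ and $V_g$ range separately over $\mathcal V_B$, the distance $\|V_h^\top p-V_g^\top q\|_2$ takes exactly the values in $[0,2B]$, even when $p=q$.*

(c) Uniform estimation. *For every law $P$ on $\mathcal V_R$ and every $\eta\in(0,1)$, with probability at least $1-\eta$,*
$$\|d^2_{\hat G_n}-d^2_{G_P}\|_\infty\le4R^2\sqrt{2\log(2D^2/\eta)/n}.\tag{1}$$
*The plug-in estimator satisfies*
$$r(d^2_{\hat G_n})\le4R^2\min\Big\{1,\sqrt{2\log(2D^2)/n}\Big\},\tag{2}$$
*and every estimator $T$ satisfies*
$$r(T)\ge\frac{R^2}2\min\Big\{1,\sqrt{(\log D)/n}\Big\}.\tag{3}$$

Parts (a) and (b) concern the length of $V^\top x$, with $x=p-q$ for one value matrix and $x=(p,-q)$ for two. In part (c), the rate in (3) comes from a count. Give each of the $D-1$ non-sink values a random sign, and bias one sign by $\varepsilon$. The likelihood ratio of the sample has variance $(1+\varepsilon^2)^n-1$, which is at most $D-1$ when $n\varepsilon^2\le\log D$. Averaging over the position of the biased sign divides this variance by exactly $D-1$. A variance of at most 1 already forces an error of order $\varepsilon$. Appendix A contains the complete proof.

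## 4 Optimality without rates

Since $\log(2D^2)\le3\log D$, bounds (2) and (3) place the plug-in estimator within a factor $8\sqrt6<20$ of the minimax risk. The ratio of the source's two bounds is at least 1024. A direct comparison does better than either.

**Proposition 1 (The plug-in estimator is minimax up to 4).** *For all $n$, $D$, $d_{\rm out}$ and $R$, every estimator $T$ satisfies $r(d^2_{\hat G_n})\le4\,r(T)$.*

The proof runs $T$ on a population of $2n$ random matrices. At least half of them are never sampled, and the average over that half fluctuates exactly as the plug-in estimator does (Appendix B).

## 5 Related work

Averaging likelihood ratios over alternatives and bounding their second moment is a classical method (Le Cam, 1973; Yu, 1997; Ingster & Suslina, 2003). Our lower bound is a reduced instance of it, and we claim no new general method. In particular, the first two inequalities of (7) below prove the case of Le Cam's lemma that we need. For Gaussian means in the maximum norm, Ma et al. (2024) obtain the analogous rate through Fano's lemma.

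Our upper bounds use the same ingredients as the source: the lemma of Hoeffding (1963) and the bound of a maximum by a sum of exponentials (Boucheron et al., 2013). The unseen half in Proposition 1 is the device of the no-free-lunch theorem (Shalev-Shwartz & Ben-David, 2014, Theorem 5.1). Cohen et al. (2024) prove a related optimality result for the empirical mean in the local Glivenko–Cantelli problem. Table 1 records what is kept and what is replaced.

Table 1: The two proofs of Theorem 1.

| step | source | this paper |
|---|---|---|
| the two intervals | separate constructions, one with the intermediate value theorem | one explicit family, applied twice by the source's stacking device |
| orderings, Gram identities | linear algebra | essentially the same |
| upper bounds | a union bound, then a separate optimized moment bound | one inequality, (4) |
| hard distributions | one biased sign | the same |
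| reduction | interior test pairs and a nearest-target classifier | triangle inequality, (5) |
| indistinguishability | KL bound and tensorization, Fano, Pinsker, two-point bound | variance of an average, (6) |
| cases | $D=3$ and $D\ge4$, with different biases | one |
| lower constant | $1/256$ | $1/2$ |

## 6 Conclusion

The identification theorem needs only linear algebra, one exponential moment and one variance. The shorter proof also gives a better lower bound and covers $D=2$. The constant $1/2$ in (3) cannot be raised above 2, because the constant estimator $2R^2$ has error at most $2R^2$. We have not determined the best constant in (3) or in Proposition 1.

**Reproducibility statement** No result depends on computation. The appendices prove every statement without assuming any result from the cited papers.

## REFERENCES

Anonymous. Identifying the functional distance between attention heads. Submission to ICLR 2027, 2026.

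Yannick Baraud. About the lower bounds for the multiple testing problem. *arXiv:1807.05410*, 2018.

Stéphane Boucheron, Gábor Lugosi, and Pascal Massart. *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press, 2013.

T. Tony Cai, Cun-Hui Zhang, and Harrison H. Zhou. Optimal rates of convergence for covariance matrix estimation. *Annals of Statistics*, 38(4):2118–2144, 2010.

Doron Cohen, Aryeh Kontorovich, and Roi Weiss. The empirical mean is minimax optimal for local Glivenko–Cantelli. *arXiv:2410.02835*, 2024.

Nelson Elhage et al. A mathematical framework for transformer circuits. *Transformer Circuits Thread*, 2021.

Adityanand Guntuboyina. Lower bounds for the minimax risk using $f$-divergences, and applications. *IEEE Transactions on Information Theory*, 57(4):2386–2399, 2011.

Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

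Yuri Ingster and Irina Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

Lucien Le Cam. Convergence of estimates under dimensionality restrictions. *Annals of Statistics*, 1(1):38–53, 1973.

Tianyi Ma, Kabir A. Verchand, and Richard J. Samworth. High-probability minimax lower bounds. *arXiv:2406.13447*, 2024.

Shai Shalev-Shwartz and Shai Ben-David. *Understanding Machine Learning: From Theory to Algorithms*. Cambridge University Press, 2014.

Bin Yu. Assouad, Fano, and Le Cam. In *Festschrift for Lucien Le Cam*, pp. 423–435. Springer, 1997.

# Appendix

**Roadmap.** Appendix A proves the three parts of Theorem 1 in order. Appendix B proves Proposition 1.

## A Proof of Theorem 1

**Lemma 1.** *Let $x\in\mathbb R^N$. As $V$ ranges over the $N\times d_{\rm out}$ matrices with rows of norm at most $B$, the length $\|V^\top x\|_2=(x^\top VV^\top x)^{1/2}$ takes exactly the values in $[0,B\|x\|_1]$.*

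*Proof.* The triangle inequality gives $\|\sum_ix_iv_i\|_2\le B\|x\|_1$. For $0\le\theta\le B$, the rows $v_i=\theta\,\mathrm{sign}(x_i)u$ give the value $\theta\|x\|_1$. □

### A.1 (a) Interval and orderings

Lemma 1 with $x=p-q$ gives the interval and its right endpoint. Constant rows give 0 because $\sum_ix_i=0$.

Suppose that $x$ and $\tilde x=\tilde p-\tilde q$ are linearly independent, and let $w\ne0$ be the component of $\tilde x$ orthogonal to $x$. The matrix $V=Bwu^\top/\|w\|_2$ lies in $\mathcal V_B$, and it satisfies $V^\top x=0$ and $\|V^\top\tilde x\|_2=B\|w\|_2>0$. Exchanging $x$ and $\tilde x$ gives the opposite ordering. A function of the attention rows returns the same answer for both matrices, so it is wrong for at least one. □

### A.2 (b) Gram identities

The first identity is Lemma 1 with $x=p-q$. Since $1-s=(1-\bar s)-\Delta s/2$ and $1-t=(1-\bar s)+\Delta s/2$,

$$p-q=\Big(\Delta s,\ (1-\bar s)(\pi-\rho)-\Delta s\,\tfrac{\pi+\rho}2\Big)=\Delta s\,\nu+(1-\bar s)\Delta_c.$$

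Taking $\|\cdot\|_G^2$ gives the three terms, and $V^\top\nu=v_0-\bar v_c$ gives $\|\nu\|_G^2$.

For two heads, stack $V_h$ above $V_g$ and apply Lemma 1 to $x=(p,-q)\in\mathbb R^{2D}$. Expanding $x^\top VV^\top x$ by blocks gives the stated formula, and $\|x\|_1=2$ gives the interval $[0,2B]$. □

### A.3 (c) Upper and lower bounds

Dividing the values by $R$ and the estimators by $R^2$, we may take $R=1$.

**Upper bounds.** Write $G=G_P$ and $M=\max_{i,j}|(\hat G_n-G)_{ij}|$. Because $\|p-q\|_1\le2$, the uniform error is at most $4M$. It is also at most 4, since Lemma 1 puts both squared distances in $[0,4]$.

If $Y\in[-1,1]$, then $\mathbb Ee^{\lambda(Y-\mathbb EY)}\le e^{\lambda^2/2}$ (Hoeffding's lemma). Indeed, the logarithm of the left side and its derivative vanish at $\lambda=0$. Its second derivative is the variance of $Y$ under the law reweighted by $e^{\lambda Y}$, which is at most 1.

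As $|\langle v_i,v_j\rangle|\le1$, each of the $2D^2$ variables $\pm n(\hat G_n-G)_{ij}$ is a sum of $n$ independent terms of the form $Y-\mathbb EY$. For $\eta\in(0,1]$, set $\lambda=\sqrt{2\log(2D^2/\eta)/n}$. Bounding the largest exponential by the sum of all of them gives

$$\mathbb E\,e^{n\lambda(M-\lambda)}\le2D^2e^{n\lambda^2/2}\,e^{-n\lambda^2}=\eta.\tag{4}$$

Since $e^y\ge\mathbf 1\{y>0\}$, we get $\Pr(M>\lambda)\le\eta$, which proves (1). Since $e^y\ge1+y$, the case $\eta=1$ gives $\mathbb EM\le\lambda$, which proves (2).

**Lower bound.** Let $\varepsilon=\min\{1,\sqrt{(\log D)/n}\}$, and assume $r(T)<\infty$. Take $v_0=u$ and $v_j=\xi_ju$ for $1\le j<D$, with independent signs $\xi_j\in\{-1,1\}$. Under $P_0$ all signs are fair. Under $P_j$ the sign $\xi_j$ has mean $\varepsilon$ and the others are fair, so $P_j$ has density $1+\varepsilon\xi_j$ with respect to $P_0$. Write $\mathbb E_j$ for expectation over a sample from $P_j$.

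The matrix $G_{P_j}-G_{P_0}$ has $\varepsilon$ in positions $(0,j)$ and $(j,0)$ and zeros elsewhere. The two squared distances therefore differ by $2\varepsilon(p_0-q_0)(p_j-q_j)$. This tends to $-2\varepsilon$ as $p$ and $q$ approach vertices $0$ and $j$ of the simplex. By the triangle inequality, on every sample,

$$a+b\ge2\varepsilon,\qquad\text{where }\ a=\|T-d^2_{G_{P_0}}\|_\infty,\quad b=\min_{j\ge1}\|T-d^2_{G_{P_j}}\|_\infty.\tag{5}$$

The likelihood ratios $L_j=\prod_{k=1}^n(1+\varepsilon\xi_j^{(k)})$, for $1\le j<D$, are independent under $P_0$. Each has mean 1 and variance $(1+\varepsilon^2)^n-1\le e^{n\varepsilon^2}-1\le D-1$. Their average $L$ thus has variance at most 1, so

$$\mathbb E_0L=1,\qquad\mathbb E_0L^2\le2.\tag{6}$$

Now $\mathbb E_0a\le r(T)$, and $\mathbb E_0[L_jb]=\mathbb E_jb\le r(T)$ for every $j\ge1$. Also $\min\{1,y\}\ge y-y^2/4$, because $y^2\ge0$ and $(1-y/2)^2\ge0$. With (5) and (6), these give

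$$2r(T)\ \ge\ \mathbb E_0[a+Lb]\ \ge\ 2\varepsilon\,\mathbb E_0\min\{1,L\}\ \ge\ 2\varepsilon\,\mathbb E_0\big[L-L^2/4\big]\ \ge\ \varepsilon.\tag{7}$$

This proves (3) and completes the proof of Theorem 1. □

## B Proof of Proposition 1

Fix a law $P$ on $\mathcal V_R$ and put $f=d^2_{G_P}$. Draw $W_1,\dots,W_{2n}$ independently from $P$, and let $Q$ be their empirical law. Independently of these, draw i.i.d. uniform indices $I_1,\dots,I_n\in\{1,\dots,2n\}$, and apply $T$ to $W_{I_1},\dots,W_{I_n}$. Given the $W_i$, this is an i.i.d. sample from the law $Q$ on $\mathcal V_R$, so

$$\mathbb E\|T-d^2_{G_Q}\|_\infty\le r(T).$$

Let $U$ consist of the $n$ smallest indices that were not drawn. For a set $A$ of $n$ indices, let $f_A$ be the plug-in estimator computed from $(W_i)_{i\in A}$. Then $d^2_{G_Q}=(f_U+f_{U^c})/2$, so $g=2T-f_{U^c}$ satisfies

$$\mathbb E\|g-f_U\|_\infty\le2r(T).$$

Given the indices and $(W_i)_{i\notin U}$, the function $g$ is fixed, while $f_U$ is distributed as the plug-in estimator under $P$ and has pointwise mean $f$. Conditional Jensen's inequality gives $\mathbb E\|g-f\|_\infty\le\mathbb E\|g-f_U\|_\infty$. Therefore

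$$\mathbb E_P\|d^2_{\hat G_n}-f\|_\infty=\mathbb E\|f_U-f\|_\infty\le\mathbb E\|f_U-g\|_\infty+\mathbb E\|g-f\|_\infty\le4r(T).$$

Taking the supremum over $P$ proves the proposition. □
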